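\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\MLS}{\textnormal{\textsf{MLS}}\xspace}
\newcommand{\NP}{\textnormal{\textsf{NP}}\xspace}
\newcommand{\PT}{\textnormal{\textsf{P}}\xspace}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\col}{\mathsf{col}}

\title{A Complexity Dichotomy for the Fragments of\\ Multi-Level Syllogistic with Membership,\\ Non-Membership, and a Boolean Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Level Syllogistic (\MLS) is the quantifier-free language of pure set theory with equality, membership between variables, and the operators $\cup$, $\cap$, $\setminus$. Every finite set $\Gamma$ of \MLS-formulae gives rise to a satisfiability problem, whose inputs are conjunctions of instances of members of $\Gamma$. We prove that this problem is either in \PT or \NP-complete whenever $\Gamma$ contains $x\in y$, $x\notin y$, and at least one of $x=y\cup z$, $x=y\cap z$, $x=y\setminus z$. The other members of $\Gamma$ are arbitrary. If $\Gamma$ also contains $x=\varnothing$, the boundary is decidable and is given by four explicit maximal polynomial classes, one for union and three for intersection. Moreover, every non-convex fragment covered by the dichotomy is \NP-complete. Hence, unless $\PT=\NP$, all the polynomial ones can be used efficiently within a Nelson-Oppen framework.\\[.2cm]
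\textbf{Keywords:} computable set theory, dichotomy theorem, convex theories, satisfiability modulo theories.
\end{abstract}

\section*{Introduction}

Verification conditions often mix sets with other data, and SMT solvers handle them by letting specialized decision procedures exchange equalities, as proposed by Nelson and Oppen \cite{NO79}. For stably infinite theories with disjoint signatures, the exchange takes polynomial time provided that each theory has a polynomial satisfiability test and is \emph{convex}, meaning that a conjunction cannot entail a disjunction of equalities without entailing one of them \cite{Opp80}. One would therefore like to know which parts of set theory have both properties.

The natural place to look is Multi-Level Syllogistic (\MLS), the quantifier-free language of membership, equality, union, intersection, and difference over the von Neumann universe. It is decidable \cite{FOS80} and \NP-complete \cite{COP90}, and Cantone, De Domenico, and Maugeri \cite{CDM21} proved that it is convex. Its fragments obtained by selecting operators and relators were classified in \cite{CDMO21} when membership is absent, and in \cite{CMO20} when $\in$ and $\notin$ are the only relators. A complete taxonomy of the subtheories of \MLS is put forward in \cite{CDM21} as the final aim of this research.

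Selecting symbols produces only finitely many fragments, and it does not tell whether a construct such as ``$x$ is empty or belongs to $y$'' can be added to a polynomial fragment. Following Schaefer \cite{Sch78}, we let \emph{every} set of formulae determine a fragment. The closest results in this setting concern sets without membership. Bodirsky, Hils, and Krimkevitch \cite{BHK11} found a maximal polynomial class of Boolean set constraints, containing the so-called Horn-Horn constraints, and Bodirsky and Bodor \cite{BB24} proved a dichotomy for the expansions of the basic relations of the calculus RCC5. With membership, a set is also an element, and the axiom of regularity orders the variables. Problems about orders, such as AND/OR scheduling \cite{MSS04} and other temporal constraints \cite{BK10}, then interact with the Boolean ones.

\smallskip

In this paper we classify all the finite fragments that contain $x\in y$, $x\notin y$, and an atom $x=y\star z$ with $\star\in\{\cup,\cap,\setminus\}$. Each of them is polynomial or \NP-complete (Theorem~\ref{thm:main}). When $x=\varnothing$ is present too, the polynomial case occurs when all the formulae are preserved by one of four explicit operations, and all other cases are \NP-complete. The four corresponding classes are maximal. One contains the Horn clauses over memberships and equations between intersections. Two more exploit the fact that $\varnothing$ can itself be an element. The last one allows unions and choices such as $x\in y\vee x\in z$, and is governed by ranks.

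The result also complements the convexity theorem of \cite{CDM21}. Our fragments may contain disjunctions, so they need not be convex. It turns out that the non-convex ones are all \NP-complete. Thus, within this family, a polynomial test brings convexity with it, unless $\PT=\NP$. The necessity of convexity for the tractability of certain \emph{combinations} of theories was shown in \cite{BG20}; here no second theory is involved.

\begin{center}---------------\end{center}

Section~\ref{sec:syntax} defines fragments, finite descriptions of their models, and the four operations. Section~\ref{sec:main} proves the dichotomy and presents the maximal polynomial fragments. Section~\ref{sec:hard} derives the \NP-completeness of several small extensions, and Section~\ref{sec:concl} lists what remains open.

\section{Syntax and semantics of \MLS and of its fragments}\label{sec:syntax}

Terms are built from set variables and $\varnothing$ by means of $\cup,\cap,\setminus$. An \MLS-\textsc{formula} is a propositional combination of atoms $\tau=\tau'$ and $x\in\tau$, where $\tau,\tau'$ are terms and $x$ is a \emph{variable}. This includes the syntax of \cite{CDM21}. Variables range over the von Neumann universe.

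A \textsc{fragment} is a set $\Gamma$ of \MLS-formulae, each having at least one variable. A $\Gamma$-\textsc{conjunction} is a conjunction of formulae obtained from members of $\Gamma$ by substituting variables, not necessarily distinct, for variables. For finite $\Gamma$, we write $\Sat(\Gamma)$ for the satisfiability problem of $\Gamma$-conjunctions; it is in \NP by \cite{COP90}. We call $\Gamma$ \textsc{convex} if, whenever a $(\Gamma\cup\{x=y,\,x\neq y\})$-conjunction entails a nonempty disjunction of equalities between variables, it entails one of them. We say that $\Gamma$ \textsc{defines} a formula if the latter is equivalent to an existentially quantified $\Gamma$-conjunction. Adding finitely many defined formulae does not affect the complexity of $\Sat(\Gamma)$.

\subsubsection*{Diagrams and rankings}

We describe models by a variant of the \emph{places} of \cite{FOS80}. A reserved variable $o$ always denotes the empty set and belongs to every set $X$ of variables on which a diagram is given. It does not occur in $\Gamma$, but may plainly be used in conjunctions when $x=\varnothing$ is in $\Gamma$.

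A \textsc{diagram} on a finite set $X$ is a pair $s=(P,\mu)$. Here $P$ is a family of subsets of $X\setminus\{o\}$, called \textsc{points}, with $\emptyset\in P$, and $\mu$ maps $X$ into $P$. Write $x\equiv y$ when $x$ and $y$ lie in the same points, and say that the membership $x\in y$ holds in $s$ when $y$ lies in $\mu(x)$. We require that
\begin{enumerate}[label=(D\arabic*),nosep]
\item $x\equiv y$ implies $\mu(x)=\mu(y)$;
\item the memberships holding in $s$ form no cycle.
\end{enumerate}
A variable is \textsc{empty} if it lies in no point. Its \textsc{colour} $\col(x)$ is $1$ if $o\in x$ holds, and $0$ otherwise. The restriction of $s$ to $Y\subseteq X$ is obtained by replacing each point $p$ by its \emph{trace} $p\cap Y$.

Given a set assignment $M$, the \emph{pattern} of a set $e$ is $\{x\mid e\in Mx\}$. The diagram of $M$ has all the patterns as points, and $\mu(x)$ is the pattern of $Mx$. It determines the truth value of every \MLS-formula over $X$.

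For $r\colon X\to\mathbb{Q}\cup\{-\infty\}$, the \emph{height} of a point is the least value of $r$ on it ($+\infty$ for $\emptyset$). We call $r$ a \textsc{ranking} of $s$ if
\begin{enumerate}[label=-,nosep]
\item $r(x)=-\infty$ exactly when $x$ is empty;
\item $r(x)<r(y)$ whenever $x\in y$ holds;
\item each nonempty $x$ lies in a point of height $r(x)$, called a \textsc{top point} of $x$.
\end{enumerate}
Rankings survive restriction, and also \emph{rescaling} by an increasing bijection of $\mathbb{Q}$. The components of a ranked diagram $s$ are denoted by $P_s,\mu_s,r_s$.

\begin{lemma}\label{lem:real}
Every diagram on $X$ is the diagram of a set assignment, and has a ranking with values in $\{-\infty,1,\dots,|X|\}$.
\end{lemma}
\begin{proof}
Choose distinct sets $e_p$, for $p\in P$, each with more than $|X|+|P|$ elements. By (D2) we can define recursively
\[
Mx=\{e_p\mid x\text{ lies in }p\}\cup\{My\mid x\text{ lies in }\mu(y)\}.
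\]
No $Mx$ equals any $e_p$, so $Mx=My$ if and only if $x\equiv y$. Thus $e_p$ has pattern $p$, the set $My$ has pattern $\mu(y)$ by (D1), and all other sets have pattern $\emptyset$.

Next, let $\nu\colon X\to\{1,\dots,|X|\}$ increase along memberships, and let $r(x)$ be the maximum of $\min\nu(p)$ over the points $p$ containing $x$. A maximizing point is a top point. If $x\in y$ holds, then $r(x)\le\nu(x)<\min\nu(\mu(x))\le r(y)$.
\end{proof}

\subsubsection*{Four operations}

Let $s,t$ be diagrams on $X$, and let $j\in\{0,1,2\}$. Say that $x$ is \emph{kept from $s$} if it is nonempty in $s$, empty in $t$, and $\col_s(x)<j$. Being kept from $t$ is defined symmetrically. The points of $s\sqcap_j t$ form the closure of $P_s\cup P_t$ under intersection, and
\[
\mu_{s\sqcap_j t}(x)=\begin{cases}
\mu_s(x)&\text{if $x$ is kept from $s$},\\
\mu_t(x)&\text{if $x$ is kept from $t$},\\
\mu_s(x)\cap\mu_t(x)&\text{otherwise.}
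\end{cases}
\]
For \emph{ranked} diagrams $s,t$, the points of $s\sqcup t$ form the closure of $P_s\cup P_t$ under union, its ranking is $\max(r_s,r_t)$, and
\[
\mu_{s\sqcup t}(x)=\begin{cases}
\mu_s(x)&\text{if } r_s(x)>r_t(x),\\
\mu_t(x)&\text{if } r_s(x)<r_t(x),\\
\mu_s(x)\cup\mu_t(x)&\text{if } r_s(x)=r_t(x).
\end{cases}
\]
For all four operations,
\begin{equation}\label{eq:inj}
x\equiv y\text{ in the result}\quad\Longleftrightarrow\quad x\equiv y\text{ both in $s$ and in $t$},
\end{equation}
and (D1) follows. For any rankings of $s$ and $t$, the pair $(r_s,r_t)$ increases lexicographically along the memberships of $s\sqcap_j t$, and $\max(r_s,r_t)$ increases along those of $s\sqcup t$. So (D2) holds. Top points of $s\sqcup t$ come from the diagram in which the maximum is attained.

An operation \textsc{preserves} a formula $\psi$ if its result satisfies $\psi$ whenever both arguments do. The operations commute with restriction and with the duplication of variables. Hence preservation can be checked on $\Vars(\psi)\cup\{o\}$, and it passes from $\Gamma$ to all $\Gamma$-conjunctions. The check is finite, since only the relative order of the ranks matters.

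\section{The dichotomy}\label{sec:main}

For $\star\in\{\cap,\cup\}$, put
\[
\mathsf{B}_\star=\{\,x=\varnothing,\ \ x\in y,\ \ x\notin y,\ \ x=y\star z\,\}.
\]
The \emph{operations for $\cap$} are $\sqcap_0,\sqcap_1,\sqcap_2$, and the only \emph{operation for $\cup$} is $\sqcup$. Our goal is to show that, for finite $\Gamma\supseteq\mathsf{B}_\star$, the problem $\Sat(\Gamma)$ is polynomial if some operation for $\star$ preserves $\Gamma$, and is \NP-hard otherwise. The atom $x=\varnothing$ will be dispensed with at the end.

\subsubsection*{Proof overview}

If an operation preserves $\Gamma$, it singles out one among the locally consistent diagrams on each small set of variables, and these diagrams fit together.

For the converse, we assume that $\Sat(\Gamma)$ is not \NP-hard and show that many pairs of conditions, if separately satisfiable with a conjunction $\varphi$, are jointly satisfiable with it. Otherwise copies of $\varphi$ would behave as propositional variables. The difficulty is that models of the copies cannot in general be glued along two shared variables, since this may create membership cycles. We avoid it by converting a membership into an inequality of ranks, which can be used without sharing its variables. We then assemble the result of the operation in stages: first its points and the sets containing $\varnothing$, then its ranks if $\star=\cup$, and finally its other memberships.

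\begin{example}
Let $s$ be the diagram of $Mx=\{\{\emptyset\}\}$, $My=\{Mx\}$, and let $t$ be that of $M'x=M'y=\emptyset$. Both satisfy $x=\varnothing\vee x\in y$. In $s\sqcap_0t$ the variable $x$ is nonempty and $\mu(x)=\emptyset$, so the formula fails. It is, however, preserved by $\sqcap_2$. The formula $x\in y\to v=w$ is preserved by $\sqcap_0$. So each of the two can be added to $\mathsf{B}_\cap$ at polynomial cost. Together they entail $x=\varnothing\vee v=w$ without entailing either disjunct, and the resulting fragment is \NP-complete. \qed
\end{example}

\subsubsection*{Proof details}

We begin with the algorithm. It adapts the familiar use of local consistency for constraints closed under a semilattice operation \cite{JCG97}.

\begin{lemma}\label{lem:poly}
If a finite $\Gamma\supseteq\mathsf{B}_\star$ is preserved by an operation for $\star$, then $\Sat(\Gamma)$ is in \PT.
\end{lemma}
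\begin{proof}
Let $m\ge3$ bound the number of variables of the members of $\Gamma$, and let $\varphi$ be a $\Gamma$-conjunction on $X$. Below, $A$ and $B$ are subsets of $X$ consisting of $o$ and at most $2m$ other variables. They are \emph{small} if there are at most $m$ others. Let $S(A)$ consist of the diagrams on $A$ that satisfy the conjuncts whose variables lie in $A$. If $\star=\cup$, we use ranked diagrams with ranks in $\{-\infty,1,\dots,|X|\}$.

For $A\subseteq B$, delete from $S(A)$ all the diagrams with no extension in $S(B)$, and from $S(B)$ all those whose restriction is not in $S(A)$. Repeat until nothing changes. This takes polynomial time, retains the restrictions of every solution, and keeps each $S(A)$ closed under the operation. If some $S(A)$ becomes empty, reject. Otherwise $S(A)$ has a member $g_A$ whose family of points is closed under $\star$, contains the points of all the members of $S(A)$, and has the following property.
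\begin{itemize}
\item If $\star=\cup$, its ranking is the pointwise maximum over $S(A)$, and $\mu(x)$ is the union of the $\mu_s(x)$ over the members $s$ in which the rank of $x$ is maximal. To obtain it, apply $\sqcup$ to all the members in turn.
\item If $\star=\cap$, then $\mu(o)$ is the intersection of all the $\mu_s(o)$ and, for nonempty $x$, $\mu(x)$ is the intersection of the $\mu_s(x)$ over the members $s$ in which $x$ is nonempty. To obtain it, apply $\sqcap_j$ to all the members in turn, twice. During the second pass $\mu(x)$ never grows, and it is intersected with each of the required sets.
\end{itemize}
These descriptions show that $g_B$ restricts to $g_A$ when $A\subseteq B$.

Let $P$ consist of the subsets of $X\setminus\{o\}$ whose trace on every small $B$ is a point of $g_B$. Every nonempty point $p$ of $g_A$, with $A$ small, is the trace of some $\bar p\in P$. Indeed, for $\star=\cap$, put $y$ in $\bar p$ when all the points of $g_{A\cup\{y\}}$ that include $p$ contain $y$. The trace of $\bar p$ on $A\cup B$ is then the least point of $g_{A\cup B}$ that includes $p$. For $\star=\cup$, put $y$ in $\bar p$ when some point of $g_{A\cup\{y\}}$ contains $y$ and is disjoint from $A\setminus p$. The trace is then the greatest point of $g_{A\cup B}$ disjoint from $A\setminus p$.

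Let $\mu(x)$ consist of the $y$ such that $x\in y$ holds in $g_{\{o,x,y\}}$. The diagrams $g_{B\cup\{x\}}$ show that $\mu(x)\in P$, and the diagrams $g_{\{o,x,y,z\}}$ show (D1). The pair $(P,\mu)$ restricts to $g_A$ for each small $A$. So it is a diagram satisfying $\varphi$, and we accept, provided that (D2) holds.

For $\star=\cup$, the ranks guarantee (D2). For $\star=\cap$, suppose there is a cycle. Its variables are nonempty in $(P,\mu)$. By the choice of the $g_A$, in any solution a nonempty variable of the cycle belongs to the next one, which is then nonempty too. Hence all of them are empty in every solution. We add $x=\varnothing$ for one of them and start again. This happens at most $|X|$ times.
\end{proof}

\emph{From here through Lemma~\ref{lem:cup}, we assume that $\Gamma\supseteq\mathsf{B}_\star$ is finite and that $\Sat(\Gamma)$ is not \NP-hard.}

A \emph{constraint} is a propositional combination of \MLS-formulae and of comparisons $x<y$, read as $r(x)<r(y)$. A \emph{solution} of a conjunction of constraints is a ranked diagram satisfying it. Solutions can be rescaled. A set $\Delta$ of constraints is \textsc{tame} if none of its finite subsets has an \NP-hard satisfiability problem. The set $\Delta_0$ of all \MLS-formulae defined by $\Gamma$ is tame.

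The \textsc{clauses} are the formulae $\bigcap A\subseteq y$ and $\bigcap A=\varnothing$ if $\star=\cap$, and the formulae $x\subseteq\bigcup B$ if $\star=\cup$. From now on $A,B$ are finite sets of variables, with $A$ nonempty. By the standard characterization of Horn and dual Horn formulae, the $\star$-closure of a family of points consists of the sets that obey all the clauses obeyed by that family. The set $\Delta_0$ contains the clauses. Using a variable as a witness, it also contains the formulae $\bigcap A\not\subseteq\bigcup B$, and in particular $\bigcap A\neq\varnothing$.

The \textsc{demand} $\delta(x,B)$ is $\bigwedge_{y\in B}x\notin y$ if $\star=\cap$, and $\bigwedge_{y\in B}x\in y$ if $\star=\cup$. We say that $\delta(x,B)$ is \textsc{anchored} at $x$, and that $\bigcap A\neq\varnothing$ is anchored at $o$. With $i$ ranging over $1,2,3$, the set $\Delta_0$ contains
\begin{equation}\label{eq:defs}
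\textstyle\bigvee_i\delta(x,B_i),\qquad \bigvee_i\bigcap A_i\neq\varnothing,\qquad \delta(x,B)\vee x\in v,\qquad x\notin y\vee x\in v.
\end{equation}
For $\star=\cap$, the first three are equivalent, respectively, to
\begin{gather*}
\textstyle(\exists b_1,b_2,b_3)\ \big(\bigwedge_i\bigcup B_i\subseteq b_i\ \wedge\ x\notin b_1\cap b_2\cap b_3\big),\\
\textstyle(\exists z_1,z_2,z_3,b_1,b_2,b_3)\ \big(\bigwedge_i(z_i\subseteq\bigcap A_i\wedge z_i\in b_i)\ \wedge\ o\notin b_1\cap b_2\cap b_3\big),\\
\textstyle(\exists b,d)\ \big(\bigcup B\subseteq b\ \wedge\ x\in d\ \wedge\ b\cap d\subseteq v\big),
\end{gather*}
where $\bigcup B\subseteq b$ is a conjunction of inclusions. The fourth is a case of the third. For $\star=\cup$, the first and the fourth are equivalent to
\[
\textstyle(\exists b_1,b_2,b_3)\,\big(\bigwedge_i\bigwedge_{y\in B_i}b_i\subseteq y\ \wedge\ x\in b_1\cup b_2\cup b_3\big)
\quad\text{and}\quad
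(\exists d)\,(x\notin d\wedge y\subseteq v\cup d).
\]
The second arises from the first by quantifying $x$, and the third is a case of the first.

Let $\Delta_1$ consist of $\Delta_0$ and the constraints
\begin{equation}\label{eq:rank}
z\neq\varnothing\ \wedge\ (\eta\vee x<z),\qquad\text{where $\eta$ is \textsf{false}, $x\notin y$, or $\delta(x,B)$.}
\end{equation}

\begin{lemma}
The set $\Delta_1$ is tame.
\end{lemma}
\begin{proof}
Replace \eqref{eq:rank} by $(\eta\vee x\in v)\wedge v\in z$, with $v$ fresh. This formula is in $\Delta_0$ and entails \eqref{eq:rank}. Conversely, extend a solution of \eqref{eq:rank} as follows. Add the point $\{v\}$, let $\mu(v)$ be a top point of $z$, and take $r(v)$ below $r(z)$ and above all smaller ranks. If $x<z$ holds, also add the point $\mu(x)\cup\{v\}$ and make it the value of $\mu$ on the $\equiv$-class of $x$. The restriction to the old variables is unchanged, so the replacements can be made one after the other.
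\end{proof}

Next we describe the two situations in which solutions will be glued.

\begin{lemma}\label{lem:amal}
Let $s_1,\dots,s_n$ be ranked diagrams on sets $X_1,\dots,X_n$ that pairwise intersect in $Z$, all with the same ranked restriction to $Z$. Assume that either
\begin{enumerate}[label=(\alph*),nosep]
\item $Z=\{o,z\}$, where possibly $z=o$; or
\item $Z=\{o,x,x',w\}$, the formula $w=x\cup x'$ holds, and, up to renaming the variables outside $Z$, the $s_i$ have the same ranking and the same $\cup$-closed family of points.
\end{enumerate}
Then the $s_i$ have a common ranked extension.
\end{lemma}
\begin{proof}
We need two facts.

First, for each point $p$ of $s_i$ and each $k$, some point of $s_k$ has the same trace on $Z$ and no smaller height. In case (a) take $\emptyset$ or a top point of $z$. In case (b) take the copy of $p$.

Second, if the presence of a variable $v$ in a point of $s_i$ depends only on the trace of the point on $Z$, then $v$ is equivalent to a variable of $Z$. In case (a) this is clear, as $\emptyset$ is a point. In case (b), let $q$ be the greatest point omitting $v$. A point $p$ omits $v$ if and only if $p\cap Z\subseteq q$, because in the latter case $p\cup q$ has the trace of $q$. So $v$ equals the union of the variables in $Z\setminus q$, which is one of $o,x,x',w$.

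Now take as points the sets whose trace on each $X_i$ is a point of $s_i$. By the first fact, we can fix for each point $p$ of $s_i$ an extension $\hat p$ of the same height. For $v\in X_i$, put $\mu(v)=\bigcup_k\mu_{s_k}(z)$ if $v\equiv z$ for some $z\in Z$, and $\mu(v)=\widehat{\mu_{s_i}(v)}$ otherwise. If variables from two different $X_i$ become equivalent, their presence depends only on traces on $Z$, so (D1) follows from the second fact. The union of the rankings increases along memberships, and top points extend to top points.
\end{proof}

In the next four statements, $\Delta\supseteq\Delta_1$ is any tame set and $\varphi$ is any $\Delta$-conjunction. Two conditions $e,e'$ are \textsc{compatible} over $\varphi$ if $\varphi\wedge e\wedge e'$ is satisfiable whenever $\varphi\wedge e$ and $\varphi\wedge e'$ are. For later use, let $A\preceq B$ be the constraint stating that $\bigcup B\neq\varnothing$ and $\max r(A)\le\max r(B)$. We omit braces around singletons.

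\begin{lemma}\label{lem:select}
Let $s$ and $s'$ be solutions of $\varphi\wedge e$ and $\varphi\wedge e'$, respectively, whose copies sharing a set $Z$ of variables satisfy the hypotheses of Lemma~\ref{lem:amal}. Assume that each of $e,e'$ either is anchored in $Z$, or has the form $c\preceq x$, where $r_s(c)=r_{s'}(c)$ and $\Delta$ contains the constraints $A\preceq B$. Then $\varphi\wedge e\wedge e'$ is satisfiable.
\end{lemma}
\begin{proof}
Suppose not. We reduce from monotone 3-SAT, in which each disjunction has only positive or only negative literals; this problem is \NP-complete \cite{Gol78}. For each propositional variable $i$ take a copy $\varphi_i$ of $\varphi$, the copies sharing exactly $Z$. For each positive disjunction on $i,k,l$ add $e_i\vee e_k\vee e_l$, and for each negative one add $e'_i\vee e'_k\vee e'_l$. For anchored conditions these formulae are in $\Delta$, by \eqref{eq:defs}. For $c\preceq x$ use instead $\{c_i,c_k,c_l\}\preceq\{x_i,x_k,x_l\}$. This entails the disjunction, and is equivalent to it when $c_i,c_k,c_l$ have the same rank.

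Given a solution, declare $i$ true when $e_i$ holds. Since $e'_i$ excludes $e_i$, this satisfies the propositional formula. Given a satisfying assignment, put $s$ on the copies of true variables and $s'$ on the others, and apply Lemma~\ref{lem:amal}. The reduction uses finitely many members of $\Delta$, contradicting tameness.
\end{proof}

Ranks allow us to treat a demand whose anchor is not shared.

\begin{lemma}\label{lem:conflict}
Let $e$ be anchored at $a$, let $e'=\delta(x,B)$, and let $\varphi$ entail $x\neq\varnothing$. Assume that $\varphi\wedge e$ and $\varphi\wedge e'$ have solutions $s$ and $s'$ with the same ranked restriction to $\{o,a\}$ and with $r_s(x)<r_{s'}(x)$. Then $\varphi\wedge e\wedge e'$ is satisfiable.
\end{lemma}
\begin{proof}
Take two copies of $\varphi$ sharing exactly $o$ and $a$, and put
\[
\chi\ =\ \varphi_1\wedge\varphi_2\wedge(e'_1\vee x_1<x_2)\wedge(e'_2\vee x_2<x_1).
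\]
By \eqref{eq:rank}, this is equivalent to a $\Delta$-conjunction. Gluing $s$ on the first copy with $s'$ on the second gives a solution of $\chi\wedge e_1$. Exchanging them gives one of $\chi\wedge e_2$. By Lemma~\ref{lem:select} with $Z=\{o,a\}$, there is a solution of $\chi\wedge e_1\wedge e_2$. One of $x_1<x_2$ and $x_2<x_1$ fails in it, so it satisfies $\varphi_i\wedge e_i\wedge e'_i$ for some $i$.
\end{proof}

To add a \textsc{probe} at a point $p$ of a solution is to add a fresh variable $a$ and the point $\{a\}$, with $\mu(a)=p$ and with a finite rank $r(a)$ below all other finite ranks. Any two solutions can be given probes so that they agree on $\{o,a\}$.

Consider conditions of three kinds:
\[
\textstyle\text{(K1) conditions anchored at $o$},\qquad
\text{(K2) }\bigcap A\not\subseteq\bigcup B,\qquad
\text{(K3) }x\neq\varnothing\wedge\delta(x,B).
\]
The \emph{guard} of a condition (K2) is $\bigcap A\neq\varnothing$, and that of (K3) is $x\neq\varnothing$. Guards are of kind (K1).

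A probe $a$ turns (K2) into a demand. For $\star=\cap$, add the conjuncts $a\neq\varnothing$ and $a\in x$ for $x$ in $A$, and use $\delta(a,B)$. For $\star=\cup$, add $a\neq\varnothing$ and $a\notin y$ for $y$ in $B$, and use $\delta(a,A)$. With these conjuncts the demand entails (K2), and every solution satisfying (K2) can be given a probe that meets the demand. Any other solution can be given a probe satisfying the conjuncts, provided that $\star=\cup$ or the guard holds.

\begin{lemma}\label{lem:compat}
A condition $e$ of kind (K1) or (K2) is compatible over $\varphi$ with every condition $e'$ of kind (K1), (K2), or (K3).
\end{lemma}
\begin{proof}
If both are of kind (K1), apply Lemma~\ref{lem:select} with $Z=\{o\}$.

Let $e$ be of kind (K1) and $e'$ of another kind. By the first case we can add the guard of $e'$ to $\varphi$, keeping $e$ and $e'$ separately satisfiable. Using a probe if necessary, we may assume that $e'$ is a demand of a variable $x$ that is nonempty in all solutions. Translate the ranks of the solution satisfying $e$ downwards, and apply Lemma~\ref{lem:conflict} with $a=o$.

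It remains to treat $e$ of kind (K2) and $e'$ of kind (K2) or (K3). By the preceding case we can add both guards to $\varphi$. As before, make $e'$ a demand of a nonempty $x$, and choose the two solutions with $r_s(x)<r_{s'}(x)$. Turn $e$ into a demand of a new probe $a$, and apply Lemma~\ref{lem:conflict}.
\end{proof}

For satisfiable $\varphi$, let $\varphi^*$ be the conjunction of $\varphi$ with all the conditions (K1) and (K2) on its variables that are separately satisfiable with $\varphi$. Let $P_\varphi$ be the family of all the points of all the solutions of $\varphi$.

\begin{corollary}\label{cor:sat}
Let $\varphi$ be satisfiable.
\begin{enumerate}[label=(\alph*),nosep]
\item $\varphi^*$ is satisfiable, and each condition (K3) satisfiable with $\varphi$ is satisfiable with $\varphi^*$.
\item All the solutions of $\varphi^*$ have $P_\varphi$ as their family of points, and have the same $\mu(o)$. The latter is the intersection (if $\star=\cap$) or the union (if $\star=\cup$) of the $\mu_t(o)$ over the solutions $t$ of $\varphi$.
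\item $P_\varphi$ is closed under $\star$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), add the conditions one at a time, using Lemma~\ref{lem:compat}. Being a point is a condition (K2), and $\delta(o,\{y\})$ is a condition (K1), so (b) follows. For (c), let $X$ be the set of variables and $p,q\in P_\varphi$. Add a probe $a$ at $p$ in one solution and at $q$ in another. For $\star=\cap$, add the conjuncts $a\in x$ for $x$ in $p\cap q$, and take the demands $\delta(a,X\setminus p)$ and $\delta(a,X\setminus q)$. For $\star=\cup$, add $a\notin x$ for $x$ in $X\setminus(p\cup q)$, and take $\delta(a,p)$ and $\delta(a,q)$. Lemma~\ref{lem:select} with $Z=\{o,a\}$ gives a solution with $\mu(a)\cap X=p\star q$.
\end{proof}

We now treat the two operators separately, beginning with intersection.

\begin{lemma}\label{lem:least}
Let $\star=\cap$, let $\Delta\supseteq\Delta_1$ be tame, and let $\varphi$ be a satisfiable $\Delta$-conjunction without rank comparisons. Then $\varphi^*$ has a solution $g$ such that $\mu_g(x)\subseteq\mu_t(x)$ for every solution $t$ of $\varphi$ and every $x$ that is nonempty in $t$.
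\end{lemma}
\begin{proof}
In a solution of $\varphi^*$, let $\sqsubseteq$ be the preorder generated by memberships and inclusions between variables. Since $v\in w\subseteq w'$ implies $v\in w'$, condition (D2) makes $\sqsubseteq$ a partial order on the $\equiv$-classes. The points are closed under intersection, so $\{w\mid v\subseteq w\}$ is a point for each nonempty $v$. Hence every linear extension of $\sqsubseteq$ yields a ranking, and we are free to use any of them.

Choose a solution $g$ of $\varphi^*$ with an inclusion-minimal set of memberships. By Corollary~\ref{cor:sat}(a), it suffices to show that $\varphi^*$ entails all of them. Suppose that $x\in y$ holds in $g$ and is not entailed, with $x$ chosen $\sqsubseteq$-minimal in $g$. By Corollary~\ref{cor:sat}(b), $x$ is nonempty in all the solutions of $\varphi^*$.

By the minimality of $g$, the conjunction $\varphi^*\wedge x\notin y$ becomes unsatisfiable when all the non-memberships true in $g$ are added. Adding them one at a time, we find an extension $\chi$ of $\varphi^*$ and a literal $a\notin b$ such that $g$ satisfies $\chi\wedge a\notin b$, some $s'$ satisfies $\chi\wedge x\notin y$, and $\chi\wedge a\notin b\wedge x\notin y$ is unsatisfiable. The variable $a$ is nonempty, since otherwise $\varphi^*$ would entail $a\notin b$. Apart from ranks, $g$ and $s'$ agree on $\{o,a\}$ and on $\{o,x\}$.

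If $a\equiv x$, replace $a\notin b$ by $x\notin b$ and rescale. Then Lemma~\ref{lem:select} with $Z=\{o,x\}$ gives a contradiction. So let $a\not\equiv x$. If $a\not\sqsubseteq x$ in $g$, rank $g$ with $r_g(x)<r_g(a)$. Otherwise, consider a chain from $a$ to $x$ in $g$. Its inclusions hold in $s'$ because the points are the same, and its memberships hold in $s'$ by the choice of $x$. So we can rank $s'$ with $r_{s'}(a)<r_{s'}(x)$. In either case, rescaling gives $r_g(a)=r_{s'}(a)$ and $r_g(x)<r_{s'}(x)$. This contradicts Lemma~\ref{lem:conflict}.
\end{proof}

\begin{lemma}\label{lem:cap}
If $\star=\cap$, then $\Gamma$ is preserved by one of $\sqcap_0,\sqcap_1,\sqcap_2$.
\end{lemma}
\begin{proof}
Let $\theta_j(x,y)$ be the formula $x=\varnothing\vee(x\in y\wedge\col(x)<j)$, where the colour is expressed by the atom $o\in x$. As $\theta_0$ is equivalent to $x=\varnothing$, there is a largest $j\le2$ such that $\Delta=\Delta_1\cup\{\theta_j\}$ is tame. Let $s,t$ be diagrams on $\Vars(\psi)\cup\{o\}$ satisfying $\psi\in\Gamma$, and put $u=s\sqcap_jt$. Let $\varphi$ be the conjunction of
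\begin{enumerate}[label=-,nosep]
\item $\psi$, and all the clauses and memberships true in both $s$ and $t$;
\item $\theta_j(x,y)$, for each $x$ kept from $s$ or from $t$ and each $y$ in $\mu_u(x)$.
\end{enumerate}
Both $s$ and $t$ satisfy $\varphi$. Take $g$ from Lemma~\ref{lem:least}. We show that $g=u$, so that $u$ satisfies $\psi$.

By Corollary~\ref{cor:sat} and the clauses in $\varphi$, we have $P_g=P_u$ and $\mu_g(o)\subseteq\mu_u(o)$. The remaining conjuncts give $\mu_u(x)\subseteq\mu_g(x)$ for every $x$. The reverse inclusion thus holds for empty $x$. Lemma~\ref{lem:least} gives it when $x$ is kept, or is nonempty in both $s$ and $t$.

By symmetry, it remains to consider an $x$ that is nonempty in $s$ and empty in $t$, with $\col_s(x)\ge j$. Here $\mu_g(x)\subseteq\mu_s(x)$. Suppose that some $z$ lies in $\mu_g(x)\setminus\mu_t(x)$. Then $\varphi$ entails $x\neq\varnothing\to x\in z$, while $t$ satisfies $x=\varnothing\wedge x\notin z$. Let $j'-1$ be the largest colour of $x$ in a solution of $\varphi$, so that $j<j'\le2$. In $g$ the variable $x$ is nonempty, and its colour is $0$ because $\mu_g(o)\subseteq\mu_t(o)$. Hence every colour below $j'$ is taken by a nonempty $x$ in some solution of $\varphi$.

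We can now replace any conjunct $\theta_{j'}(x,y)$ by a fresh copy of $\varphi$, sharing only $o$ and $x$, together with $x\notin z\vee x\in y$. The replacement entails $\theta_{j'}(x,y)$. Conversely, a solution satisfying $\theta_{j'}(x,y)$ can be glued over $\{o,x\}$ with $t$ if $x$ is empty, and otherwise with a rescaled solution of $\varphi$ in which $x$ is nonempty and has the right colour. The result satisfies the replacement. So $\Delta\cup\{\theta_{j'}\}$ is tame, contrary to the choice of $j$.
\end{proof}

For union we also need weak inequalities between ranks. Let $\Delta_2$ consist of $\Delta_1$ and all the constraints $A\preceq B$.

\begin{lemma}\label{lem:weak}
If $\star=\cup$, then $\Delta_2$ is tame.
\end{lemma}
\begin{proof}
Closing the points of a ranked diagram $s$ under union, with $\mu$ and $r$ unchanged, preserves every $\psi\in\Delta_0$ true in $s$. To see this, apply Corollary~\ref{cor:sat} to the conjunction of $\psi$ with all the clauses, memberships, and non-memberships true in $s$. The closure clearly preserves the other constraints of $\Delta_2$ as well.

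Replace $A\preceq B$ by $\bigcup A\subseteq w\cup\bigcup B\ \wedge\ w\in\bigcup B$, with $w$ fresh. This formula is in $\Delta_0$. It entails $A\preceq B$, because $r(w)<\max r(B)$ and a top point of a variable of $A$ must contain $w$ or meet $B$.

Conversely, take a solution satisfying $A\preceq B$, and close its points under union. For each finite rank $h$, the set $U_h=\{v\mid r(v)\ge h\}$ is a union of top points, hence a point. Put $h_0=\max r(B)$. Insert $w$ in each point that meets $A$ but not $B$, updating $\mu$ accordingly, and add the point $\{w\}$. Let $\mu(w)=U_{h_0}$, and take $r(w)$ below $h_0$ and above all smaller ranks. No $U_h$ is modified, so top points still exist. A variable that becomes a member of $w$ is a member of a variable of $A$, so its rank is below $r(w)$. We have obtained a ranked extension satisfying the replacement. The replacements can again be made one at a time.
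\end{proof}

\begin{lemma}\label{lem:cup}
If $\star=\cup$, then $\Gamma$ is preserved by $\sqcup$.
\end{lemma}
\begin{proof}
We work with $\Delta=\Delta_2$. Let $s,t$ be ranked diagrams on $X=\Vars(\psi)\cup\{o\}$ satisfying $\psi\in\Gamma$, and put $u=s\sqcup t$. Let $h_1<\dots<h_q$ be the finite values of $r_u$. Add to $s$ and $t$ fresh variables $c_i$, with points $\{c_i\}$, with $\mu(c_i)=\emptyset$, and with $r(c_i)=h_i$. For $x$ nonempty in $u$, let $c(x)$ be the $c_i$ with $h_i=r_u(x)$. Let $\varphi$ be the conjunction of
\begin{enumerate}[label=-,nosep]
\item $\psi$, and all the clauses on $X$ true in both $s$ and $t$;
\item $o<c_1<\dots<c_q$, and $o\notin y$ for $y$ in $X\setminus\mu_u(o)$;
\item for each $x$ nonempty in $u$, the constraint $x\preceq c(x)$ and the constraints $x\notin y\vee x<c(x)$, for $y$ in $X\setminus\mu_u(x)$.
\end{enumerate}
Both $s$ and $t$ satisfy $\varphi$. Unless stated otherwise, we rescale all solutions so that $r(c_i)=h_i$. For $x$ nonempty in $u$ and $y$ in $\mu_u(x)$, consider the conditions
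\[
\rho_x:\ \ c(x)\preceq x,\qquad\qquad \lambda_{xy}:\ \ \rho_x\wedge x\in y.
\]
Each of them holds in $s$ or in $t$. We show in three steps that they can all be added to $\varphi^*$.

\emph{Step 1: points.} Over any extension of $\varphi$, the condition $\rho_x$ is compatible with every $\rho_{x'}$ and with the conditions (K1) and (K2). This is Lemma~\ref{lem:select} with $Z=\{o\}$, or with $Z=\{o,a\}$ for a probe $a$. It follows that $\lambda_{xy}$ is compatible with (K1) and (K2): first add $\rho_x$, then apply Lemma~\ref{lem:compat} to $x\neq\varnothing\wedge\delta(x,\{y\})$. So each $\rho_x$ and each $\lambda_{xy}$ is satisfiable with $\varphi^*$.

\emph{Step 2: ranks.} Over any extension of $\varphi^*$, the condition $\lambda_{xy}$ is compatible with $\rho_{x'}$. Indeed, by Step~1 we can add $\rho_x$. Then all solutions agree on $\{o,x\}$, by Corollary~\ref{cor:sat}(b), and Lemma~\ref{lem:select} applies to $\delta(x,\{y\})$ and $\rho_{x'}$. So $\varphi^{**}=\varphi^*\wedge\bigwedge_x\rho_x$ is satisfiable, and each $\lambda_{xy}$ is satisfiable with it. All the solutions of $\varphi^{**}$ have the same points, the same ranking, and the same $\mu(o)$.

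\emph{Step 3: memberships.} Over any extension of $\varphi^{**}$ on the same variables, two memberships $x\in y$ and $x'\in y'$, with $x,x'$ nonempty, are compatible. If $r(x)\neq r(x')$, rescale a solution satisfying $x'\in y'$ so as to lower $r(x)$ while fixing $r(x')$, and apply Lemma~\ref{lem:conflict} with $a=x'$. If $r(x)=r(x')$, add the conjunct $w=x\cup x'$, with $w$ fresh. Extend both solutions with $r(w)=r(x)$, copying $\mu(w)$ from a variable equivalent to $w$, or putting $\mu(w)=\emptyset$ if there is none. There are no memberships among $x,x',w$, since their ranks coincide. So the two solutions agree on $Z=\{o,x,x',w\}$, and Lemma~\ref{lem:select} applies through case (b) of Lemma~\ref{lem:amal}.

Hence $\varphi^{**}$ has a solution satisfying all the $\lambda_{xy}$. Its restriction to $X$ has the points and the $\mu(o)$ of $u$, by Corollary~\ref{cor:sat} and the first two groups of conjuncts. Its ranking is $r_u$. For nonempty $x$, the $\lambda_{xy}$ give $\mu(x)\supseteq\mu_u(x)$, and the last group of conjuncts gives the reverse inclusion. The restriction is therefore $u$, and $u$ satisfies $\psi$.
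\end{proof}

We now drop the standing assumption on $\Gamma$, and deal with the atom $x=\varnothing$.

\begin{lemma}\label{lem:empty}
Let a finite $\Gamma$ contain $x\in y$, $x\notin y$, and $x=y\star z$, with $\star\in\{\cap,\cup\}$. There is a finite $\Gamma'\supseteq\mathsf{B}_\star$ such that $\Sat(\Gamma)$ and $\Sat(\Gamma')$ reduce to each other in polynomial time, and such that $\Gamma$ is convex if $\Gamma'$ is.
\end{lemma}
\begin{proof}
If some satisfiable $\Gamma$-conjunction forces one of its variables to be empty, then $\Gamma$ defines $x=\varnothing$, and $\Gamma'=\Gamma\cup\mathsf{B}_\star$ works.

Otherwise, every satisfiable $\Gamma$-conjunction has a model in which all its variables have a common element: add $z\subseteq x$ for a fresh $z$ and all $x$, and take a model with $z$ nonempty. Put
\[
\textstyle\Gamma'=\mathsf{B}_\star\cup\{\psi\wedge\bigcap\Vars(\psi)\neq\varnothing\mid\psi\in\Gamma\}.
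\]
Then $\Sat(\Gamma)$ reduces to $\Sat(\Gamma')$. Convexity also transfers, since $\Gamma$ defines $x=y$ and $x\neq y$, the latter by $(\exists w)(x\in w\wedge y\notin w)$.

For the other reduction, take a $\Gamma'$-conjunction and a fresh $z$. Add $z\subseteq x$ for each of its variables, replace the conjuncts $x=\varnothing$ by $x\subseteq z$, and replace each $\bigcap\Vars(\psi)\neq\varnothing$ by $\bigcap\Vars(\psi)\not\subseteq z$. All these formulae are defined by $\Gamma$. Let $F$ be the set of all the variables other than $o$, including $z$.

A solution of the old conjunction becomes one of the new by adding the point $F$ and putting $\mu(z)=\mu(o)$. In a solution of the new one, only the point $F$ can contain $z$, and $\mu(x)\neq F$ for $x\neq o$, by (D2). Delete $F$, if present, and reset $\mu(o)$ to $\mu(z)$. This gives a diagram whose empty variables are $o$ and those formerly equivalent to $z$. Both transformations preserve the memberships among the variables of the conjunction, the atoms $x=y\star z$, and the family of traces on the variables of each $\psi$.
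\end{proof}

Putting these lemmas together, we obtain our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of \MLS-formulae containing $x\in y$, $x\notin y$, and $x=y\star z$, for some $\star\in\{\cup,\cap,\setminus\}$.
\begin{enumerate}[label=(\alph*)]
\item Either $\Sat(\Gamma)$ is \NP-complete, or $\Sat(\Gamma)$ is in \PT and $\Gamma$ is convex.
\item If $\star=\cap$ and $\Gamma$ contains $x=\varnothing$, then $\Sat(\Gamma)$ is in \PT if one of $\sqcap_0,\sqcap_1,\sqcap_2$ preserves all the members of $\Gamma$, and is \NP-complete otherwise.
\item If $\star=\cup$ and $\Gamma$ contains $x=\varnothing$, then $\Sat(\Gamma)$ is in \PT if $\sqcup$ preserves all the members of $\Gamma$, and is \NP-complete otherwise.
\item If $\star$ is $\setminus$, then $\Sat(\Gamma)$ is \NP-complete.
\end{enumerate}
The criteria in (b) and (c) are decidable.
\end{theorem}
\begin{proof}
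Parts (b) and (c) follow from Lemmas~\ref{lem:poly}, \ref{lem:cap}, and~\ref{lem:cup}. The atom $x=y\setminus z$ defines intersection and $x=\varnothing$. No $\sqcap_j$ preserves it, since it allows the points $\{x,y\}$ and $\{y,z\}$ but not $\{y\}$. This gives (d).

A fragment preserved by one of the four operations is convex. Indeed, by \eqref{eq:inj} the operations preserve $x=y$ and $x\neq y$, and they combine solutions that violate one equality each into a solution that violates them all. Part (a) now follows by Lemma~\ref{lem:empty}.
\end{proof}

\subsection{The maximal polynomial fragments}

Let $\mathsf{F}_0,\mathsf{F}_1,\mathsf{F}_2,\mathsf{F}_\cup$ be the classes of all \MLS-formulae preserved by $\sqcap_0,\sqcap_1,\sqcap_2,\sqcup$, respectively. In the examples, an occurrence of $o$ abbreviates an extra variable constrained to be empty. The following facts are immediate from the definitions.
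\begin{itemize}
\item All four classes contain $x\in y$, $x=\varnothing$, $x=y$, $x\subseteq y$, their negations, and $x\cap y\neq\varnothing$. The classes $\mathsf{F}_j$ also contain $x=y\cap z$ and $x\cap y=\varnothing$.
\item $\mathsf{F}_0$ contains every Horn clause whose atoms are memberships and equations between terms built from $\cap$ and $\varnothing$. An example is $x\in y\to v=w$.
\item $\mathsf{F}_1$ contains $x=\varnothing\vee(x\in y\wedge o\notin x)$ and $x\in y\to o\in x$.
\item $\mathsf{F}_2$ contains $x=\varnothing\vee x\in y$.
\item $\mathsf{F}_\cup$ contains $x=y\cup z$, as well as $x\in y\vee x\in z$ and $x=y\to v\in w$.
\end{itemize}
Once subterms are named by variables, each $\mathsf{F}_j$ contains both the membership fragment and the Boolean fragment with intersection studied in \cite{CMO20,CDMO21}. Likewise, $\mathsf{F}_\cup$ contains the membership fragment with union and the Boolean fragment with union and without disjointness. In each case the two languages can therefore be mixed at polynomial cost.

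\begin{corollary}
Every finite subset of one of $\mathsf{F}_0,\mathsf{F}_1,\mathsf{F}_2,\mathsf{F}_\cup$ is polynomial and convex. Every fragment properly containing one of these classes has an \NP-complete finite subset. So does every fragment that contains $\mathsf{B}_\cap$ or $\mathsf{B}_\cup$ and is included in none of them.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and its proof, it suffices to check that the examples listed for $\mathsf{F}_j$ exclude the other two operations for $\cap$. In each case take $s$ with $x$ nonempty and $x\in y$, and $t$ with $x$ empty and $x\notin y$. If $\col_s(x)=0$ and $v\neq w$ in $t$, then $\sqcap_1$ and $\sqcap_2$ violate $x\in y\to v=w$. If $\col_s(x)=0$, then $\sqcap_0$ violates the first example for $\mathsf{F}_1$. If $\col_s(x)=1$, then $\sqcap_2$ violates the second one, while $\sqcap_0$ and $\sqcap_1$ violate $x=\varnothing\vee x\in y$.
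\end{proof}

Since $x\neq y$ belongs to all four classes, entailed equalities can be computed in polynomial time. Each finite subset of one of them can thus be combined in polynomial time with any convex, stably infinite, polynomially decidable theory over a disjoint signature \cite{NO79,Opp80}.

\section{\NP-complete extensions}\label{sec:hard}

By Theorem~\ref{thm:main}, exhibiting two diagrams is enough to prove hardness.

\begin{lemma}
The fragment $\mathsf{B}_\cup$ becomes \NP-complete upon adding any one of
\[
x\cap y=\varnothing,\qquad x\in y\to v=w,\qquad x\in z\vee y\in z.
\]
The fragment $\mathsf{B}_\cap$ becomes \NP-complete upon adding $x\in y\vee x\in z$ or $x\in y\vee y\in x$.
\end{lemma}
\begin{proof}
The first formula allows the points $\{x\}$ and $\{y\}$ but not their union. For the second, let $s$ satisfy $x\in y\wedge v=w$ and $t$ satisfy $x\notin y\wedge v\neq w$, with $r_s(x)>r_t(x)$. For the third, let $x\in z$ be the only membership of $s$ and $y\in z$ the only one of $t$, with $r_s(x)<r_t(x)$ and $r_t(y)<r_s(y)$. In each case $s\sqcup t$ violates the formula.

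For the last two formulae, take all variables nonempty, and let $s$ satisfy only the first disjunct and $t$ only the second. Then $s\sqcap_jt$ satisfies neither, for every $j$.
\end{proof}

In particular, a Horn clause that is harmless with intersection is hard with union. Also, with union one may choose which of two sets contains a given element, but not which of two elements belongs to a given set.

\section{Conclusions}\label{sec:concl}

We have proved a dichotomy between \PT and \NP-completeness for the finite fragments of \MLS that contain membership, non-membership, and the defining atom of a Boolean operator. With the atom $x=\varnothing$ there are four maximal polynomial classes, and all of them are convex.

Two extensions remain open. The first concerns fragments that have only $\in$, $\notin$, and $\subseteq$ as guaranteed members. The disjunctions in \eqref{eq:defs} are then unavailable, so our hardness arguments do not apply. The second concerns existentially quantified members of $\Gamma$, which include formulae with arbitrary terms to the left of $\in$. These can constrain elements that no variable names, and diagrams do not record such information. It would also be useful to replace the test of Lemma~\ref{lem:poly}, whose degree grows with the number of variables in the members of $\Gamma$, by tests of low degree for each of the four classes.

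\end{document}
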